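# THE BEST THRESHOLD FOR PER-UPDATE CLIPPING, AND WHY NO SERVER CAN DO BETTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-update clipping bounds what each client contributes to a round of FedAvg. In existing analyses, its bias falls as the threshold $c$ grows. We ask whether this remains true under $(L_0,L_1)$-smoothness, where the unclipped local steps can become unstable. It does not. With $\tau\ge2$ local steps of size $\eta_l$, the worst-case bias has one term proportional to $1/c$ and another proportional to $c$. They balance at $c\asymp L_1^{-1}\log\frac{1}{\eta_l\tau L_0}$, whatever the noise and heterogeneity. We then show that clipping at this threshold is optimal, up to a constant, among all server algorithms. A server that sees every unclipped update for arbitrarily many rounds can do no better, because problems with different stationary points can produce identically distributed updates. In particular, under ordinary smoothness, no server optimizer can remove the client drift of FedAvg.

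## 1 INTRODUCTION

In federated learning (FL), clients train a shared model while keeping their data. In FedAvg (McMahan et al., 2017), each client runs $\tau$ steps of SGD and the server averages the resulting updates. For user-level privacy, each update is first clipped to norm $c$ (McMahan et al., 2018). This is called per-update clipping.

Li et al. (2024) analyzed this method with noise variance $\sigma^2$ and gradient dissimilarity $\zeta^2$. Their clipping bias decays as $1/c$, and they recover the FedAvg rate as $c\to\infty$. They also introduced a distributed form of $(L_0,L_1)$-smoothness, in which curvature may grow with the global gradient. When $L_1>0$, however, their stepsizes depend on the largest stochastic gradient that the run will meet. Bounded variance does not control this quantity.

This leaves a basic question. *If the local stepsize is fixed in advance, is less clipping always better, and could any other use of the updates be better still?*

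Both answers are no. Write

$$t:=\eta_l\tau,\qquad S^2:=\frac{\sigma^2}{\tau}+\zeta^2,\qquad \Lambda:=\ln\frac1{tL_0},\qquad \rho:=\frac{\Lambda}{L_1}.$$

Near a stationary point, local SGD is stable within a distance of order $\rho$ from the server model. It leaves this ball with probability up to about $(tS/\rho)^2$. It can then return an arbitrary vector, which clipping shortens only to length $c$. The resulting neighborhood has size

$$b(c):=t\left(L_0S+\frac{S^2}{c}+\frac{cS^2}{\rho^2}\right),\qquad\text{and}\qquad \min_c b(c)\asymp b_\star:=t\left(L_0S+\frac{L_1S^2}{\Lambda}\right).\tag{1}$$

**Contributions:**

- We prove convergence to a neighborhood of size $\mathcal O(b(c))$, with deterministic stepsizes and only bounded variance (Theorem I).
- We show that both $c$-dependent terms are attained for every $\tau\ge2$, including the logarithm in $\rho$ (Theorem II).
- We prove that every server algorithm has worst-case error $\Omega(b_\star)$, however many rounds it uses (Theorem III).

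Table 1: Size of the neighborhood, up to constants, for $c\gtrsim tS$. Here $G$ is the largest gradient norm, stochastic or exact, met during the run.

| Result | Neighborhood | Scope |
|---|---|---|
| Li et al. (2024), $L_1=0$ | $\le tL_0S+tS^2/c$ | deterministic stepsizes |
| Li et al. (2024), $L_1>0$ | $\le t(L_0+L_1G)S+tS^2/c$ | stepsizes depend on $G$ |
| Theorem I | $\le b(c)$ | deterministic stepsizes |
| Theorem II | $\ge tS^2(1/c+c/\rho^2)$ | fixed points of clipping |
| Theorem III | $\ge b_\star$ | every server algorithm |

### 1.1 RELATED WORK

**Clipping under generalized smoothness:** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness to explain the benefit of clipping. Koloskova et al. (2023) determined the bias of clipped SGD. Our Example 1 adapts their construction and that of Li et al. (2024). Lobanov & Koloskova (2026) avoid this bias for overparameterized models. In FL, Liu et al. (2022) and Crawshaw et al. (2023) clip the local steps themselves and assume almost surely bounded noise. Demidovich et al. (2025) use stepsizes that adapt to the gradient norm. Our stopping-time argument follows the analysis of unclipped SGD by H. Li et al. (2023). To our knowledge, a tight bias that grows with the threshold has not appeared before.

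**Lower bounds for local updates:** Client drift is known to be unavoidable for FedAvg itself (Karimireddy et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026). Charles & Konečný (2021) and Wang (2026) quantify the fixed-point error of averaged local updates. These results do not cover a server that studies the individual updates and tries to invert the local dynamics. Oracle lower bounds for intermittent communication (Woodworth et al., 2021) do cover such servers, but they vanish as the number of rounds grows. Our bound does not. Its proof borrows two classical ideas: iterative roots of a map are not unique (Kuczma et al., 1990), and different Markov chains can have a common skeleton (Speakman, 1967).

## 2 PROBLEM FORMULATION

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f^\star:=\inf f>-\infty$ and $F_0:=f(x_0)-f^\star$. Client $i$ has a measurable unbiased gradient oracle $\nabla F_i(x,\xi)$ and draws a fresh sample at each call. We use the assumptions of Li et al. (2024).

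**Assumption 1** (bounded variance). $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ *for all $i$ and $x$.*

**Assumption 2** (gradient dissimilarity). $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ *for all $x$.*

**Assumption 3** (distributed $(L_0,L_1)$-smoothness). *Let $L(x):=L_0+L_1\|\nabla f(x)\|$. For all $i$ and $\|x-y\|\le1/L_1$,*

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L(x)\|x-y\|.$$

We take $L_0,L_1,S>0$. Ordinary smoothness is the limit $L_1\to0$. The letters $K$ and $\kappa$ denote sufficiently large and sufficiently small absolute constants, which may change between occurrences.

## 3 ALGORITHMS AND CONVERGENCE RESULTS

Given the server model $x$, client $i$ sets $y_0=x$ and computes

$$y_{k+1}=y_k-\eta_l\nabla F_i(y_k,\xi_k),\qquad \Delta_i(x):=y_\tau-x.$$

Let $\mathrm{clip}_c(u):=\min(1,c/\|u\|)u$. Per-update clipping is the iteration

$$x_{r+1}=x_r+\frac{\eta_g}{n}\sum_{i=1}^n\big(\mathrm{clip}_c\Delta_i(x_r)+z_{i,r}\big),\qquad z_{i,r}\sim\mathcal N\big(0,\tfrac{\sigma_{\rm DP}^2}{d}I\big),\tag{2}$$

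where the privacy noise may be zero. We write $\gamma:=\eta_gt$ and $U_c(x):=\frac1n\sum_i\mathbb E\,\mathrm{clip}_c\Delta_i(x)$. As in Koloskova et al. (2023), a *fixed point* is a zero of the expected update $U_c$.

### 3.1 PER-UPDATE CLIPPING

**Theorem I** (convergence). *There is an absolute constant $K_0$ with the following property. Suppose Assumptions 1 to 3 hold and $K_0b(c)\le\varepsilon\le L_0/L_1$. Fix $F>F_0$ and set*

$$M:=\sqrt{2L_0F}+2L_1F,\qquad \nu^2:=S^2\Big(1+\frac{c^2}{\rho^2}\Big)+\frac{\sigma_{\rm DP}^2}{t^2}.$$

*Let the stepsizes satisfy*

$$t\le\kappa\min\Big\{\frac1{L_0+L_1M},\frac cM\Big\},\qquad \gamma\le\kappa\min\Big\{\frac1{L_0+L_1M},\frac{n\varepsilon^2}{L_0\nu^2}\Big\},\qquad \eta_gc\le\frac n{L_1}.\tag{3}$$

*Then for every $R$ there is an event $\mathcal E$ such that*

$$\Pr(\mathcal E^c)\le\frac{F_0+\gamma R\varepsilon^2}{F},\qquad \mathbb E\Big[\mathbb 1_{\mathcal E}\,\frac1R\sum_{r<R}\|\nabla f(x_r)\|^2\Big]\le\frac{2F_0}{\gamma R}+\varepsilon^2.$$

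The proof is in Appendix C.

**Round complexity:** Let $\sigma_{\rm DP}=0$ and $F=3F_0/\delta$. Take $t$ small and $c=Kt\max(S^2/\varepsilon,M)$. After adjusting constants, the last condition in (3) follows from the second. We then obtain accuracy $\mathcal O(\varepsilon)$, with $\Pr(\mathcal E^c)\le\delta$, after

$$R=\mathcal O\left(\frac{F_0(L_0+L_1^2F_0/\delta)}{\varepsilon^2}+\frac{F_0L_0S^2}{n\varepsilon^4}\right)$$

rounds. The leading term involves neither $L_1$ nor a bound on the stochastic gradients.

**Theorem II** (both branches are attained). *Let $\tau\ge2$, $\tau tL_0\le\kappa$, $b(c)\le\kappa L_0/L_1$ and $KtS\le c\le e^\Lambda/L_1$. Some problem satisfying Assumptions 1 to 3 has a fixed point $x$ with*

$$\|\nabla f(x)\|=\Omega\left(tS^2\Big(\frac1c+\frac c{\rho^2}\Big)\right),\qquad f(x)-f^\star=\mathcal O\big(b(c)^2/L_0\big).$$

The second bound places the fixed point in the nearly optimal region, so it is not caused by a large gradient at the server model. The proof is in Appendix B.1.

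**Comparison to the smooth case:** When $L_1=0$, raising $c$ only improves the bound. When $L_1S\ge L_0\Lambda$, the $c$-dependent terms dominate (1). A threshold $c=\lambda\rho$ in the range of Theorem II then loses a factor of order $\max(\lambda,1/\lambda)$. A threshold that is too large is as harmful as one that is too small by the same factor.

### 3.2 ARBITRARY SERVER ALGORITHMS

A *server algorithm* repeatedly chooses a client $i$ and a point $x$ and receives a fresh sample of the unclipped update $\Delta_i(x)$. It eventually outputs a point. It may be adaptive and randomized, it knows all parameters, and it may make any number of queries. This covers server momentum, adaptive server optimizers (Reddi et al., 2021), robust aggregation, and error feedback applied to completed updates.

For $\tau=1$, such a server receives unbiased gradients. With a second local step, information is lost.

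**Theorem III** (indistinguishable problems). *Let $\tau\ge2$, $\tau tL_0\le\kappa$ and $b_\star\le\kappa L_0/L_1$. There are two one-dimensional problems $f_+$ and $f_-$ with the same number of clients, satisfying Assumptions 1 to 3 and $f_\pm(0)-f_\pm^\star\le Kb_\star^2/L_0$, such that:*

1. *for every $i$ and $x$, the law of $\Delta_i(x)$ is the same in both problems;*
2. *for every $x$, $\max\{|f_+'(x)|,|f_-'(x)|\}\ge\kappa b_\star$.*

The proof is in Appendix B.2.

**Corollary I** (clipping is minimax optimal). *Under the conditions of Theorem III, let $D\ge Kb_\star^2/L_0$ satisfy $tL_1^2D\le\kappa$. Consider all problems satisfying Assumptions 1 to 3 with $F_0\le D$. The smallest gradient norm that a server algorithm can guarantee with probability $2/3$ is $\Theta(b_\star)$. Per-update clipping with $c=\rho$ attains this order.*

*Proof.* The output has the same law on $f_+$ and $f_-$. On one of them, it therefore has gradient at least $\kappa b_\star$ with probability at least $1/2$.

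Conversely, apply Theorem I with $c=\rho$, $\varepsilon=2K_0b_\star$ and $F=20D$. Take $\eta_g$ small and $\gamma R\varepsilon^2\in[D,2D]$. A uniformly random iterate has gradient above $5\varepsilon$ with probability at most $3/20+3/25<1/3$. ∎

**Ordinary smoothness:** The examples for the term $tL_0S$ are $L_0$-smooth and need only $tL_0\le\kappa$. For $L$-smooth clients and every $\tau\ge2$, the minimax error over all servers is therefore

$$\Theta\big(\eta_lL(\sqrt\tau\,\sigma+\tau\zeta)\big).$$

Thus the familiar drift term measures information that the updates do not contain.

### 3.3 PRACTICAL IMPLICATIONS

**Choice of threshold:** The threshold that minimizes the worst-case bias does not depend on $\sigma$ or $\zeta$. It depends on $\eta_l$ and $\tau$ only through a logarithm. Privacy noise may favor a smaller one.

**Choice of local stepsize:** Accuracy $\varepsilon$ requires

$$\eta_l\tau\lesssim\min\Big\{\frac{\varepsilon}{L_0S},\ \frac{\varepsilon\Lambda}{L_1S^2}\Big\},$$

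whatever the server does. Going further requires changing what clients compute or report, as control variates (Karimireddy et al., 2020) and extrapolation across stepsizes (Mangold et al., 2025) do.

**Limitation:** The results concern accuracies below $L_0/L_1$. The hard instances depend on $\eta_l$ and $\tau$, and those that combine $L_1$ with heterogeneity need many clients. The oracle in Example 7 is discontinuous in $x$. If only $tL_0\le\kappa$ holds, our lower bound on the $L_1\sigma^2$ term of $b_\star$ has $\Lambda+\ln\tau$ in place of $\Lambda$. We do not claim that the number of rounds, or the dependence on $F$, is optimal.

## 4 CONCLUSION

Under distributed $(L_0,L_1)$-smoothness, per-update clipping has a finite best threshold even without privacy constraints. This threshold is the radius within which local SGD is stable. Clipping at that radius and averaging attains the best worst-case accuracy that the updates allow. It would be interesting to know how much a server gains if it may request several local stepsizes.

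# Appendix

Throughout, $\eta:=\eta_l$.

## A TECHNICALITIES

**Lemma 1** (growth). *Under Assumption 3, for all $i$, $x$ and $u$,*

$$\|\nabla f_i(x+u)-\nabla f_i(x)\|\le L(x)e^{L_1\|u\|}\|u\|,\tag{A.1}$$

$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac12L(x)e^{L_1\|u\|}\|u\|^2.\tag{A.2}$$

*Moreover, $f(x)-f^\star\le F$ implies $\|\nabla f(x)\|\le\sqrt{2L_0F}+2L_1F$.*

*Proof.* Averaging Assumption 3 over $i$ gives $L(x+u)\le L(x)(1+L_1\|u\|)$ for $\|u\|\le1/L_1$. Subdividing a segment gives $L(x+u)\le L(x)e^{L_1\|u\|}$ for all $u$, and then (A.1). Integration gives (A.2).

Let $g=\|\nabla f(x)\|$. The step $-\nabla f(x)/L(x)$ has length at most $1/L_1$, so it decreases $f$ by at least $g^2/(2L(x))$. Hence $g^2\le2(L_0+L_1g)F$, which gives the last claim. ∎

**Lemma 2** (checking Assumption 3). *Assumption 3 holds if each $\nabla f_i$ is locally Lipschitz and $\|\nabla^2f_i(x)\|\le L(x)/2$ almost everywhere.*

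*Proof.* The function $\ln L$ is then $L_1/2$-Lipschitz. So $L\le e^{1/2}L(x)\le2L(x)$ on the ball of radius $1/L_1$ around $x$. ∎

**Lemma 3** (exponential moment). *Let $Y=\sum_jY_j$ be a sum of independent centered vectors, each either Gaussian or of norm at most $2$. If $\mathbb E\|Y\|^2\le1$ and $\|m\|\le1$, then*

$$\mathbb E\big[\|m+Y\|^2e^{\|m+Y\|}\big]\le K(\|m\|^2+\mathbb E\|Y\|^2).$$

*Proof.* For independent centered vectors in a Hilbert space, Pinelis & Sakhanenko (1986) prove

$$\mathbb E\cosh(\lambda\|Y\|)\le\prod_j\mathbb E\big(e^{\lambda\|Y_j\|}-\lambda\|Y_j\|\big).$$

For $\lambda=2$, each factor is at most $1+K\mathbb E\|Y_j\|^2$. Thus $\mathbb E[\cosh(2\|Y\|)-1]\le K\mathbb E\|Y\|^2$. Now use $y^2e^y\le K(\cosh2y-1)$ and $e^y\le2\cosh2y$ for $y\ge0$. ∎

**Lemma 4** (one round). *Let $g=\|\nabla f(x)\|$ and $\bar g=\max(g,\varepsilon)$. Suppose Assumptions 1 to 3 hold, $tL(x)\le1/100$, $tg\le c/32$ and $K_0b(c)\le\varepsilon\le L_0/L_1$. Then*

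$$\|U_c(x)+t\nabla f(x)\|\le\frac{t\bar g}4,\qquad \frac1n\sum_i\mathbb E\|\mathrm{clip}_c\Delta_i(x)\|^2\le Kt^2\Big[g^2+S^2\Big(1+\frac{c^2}{\rho^2}\Big)\frac{\bar g}\varepsilon\Big].$$

*Proof.* Put $h=tL(x)$ and $\rho_x=\ln(1/h)/(2L_1)\ge2/L_1$. Note that $tg\le h/L_1\le h\rho_x/2$. Draw $i$ uniformly, and let $\phi_k=\nabla F_i(y_k,\xi_k)-\nabla f_i(y_k)$. Define

$$Z_k=-\eta\sum_{j<k}(\nabla f_i(x)+\phi_j),\qquad Y=t\|\nabla f_i(x)-\nabla f(x)\|+\max_{k\le\tau}\Big\|\eta\sum_{j<k}\phi_j\Big\|.$$

The $\phi_k$ are martingale differences with variance at most $\sigma^2$, however far the iterates travel. So $\mathbb EZ_\tau=-t\nabla f(x)$, and Doob's inequality gives $\mathbb EY^2\le8t^2S^2$. Also $\|Z_k\|\le Z:=tg+Y$.

**Case 1: $Y\le\rho_x/4$.** Then $2Z\le\rho_x$. If $\|y_j-x\|\le2Z$ for all $j<k$, then (A.1) gives

$$\|y_k-x-Z_k\|\le2he^{2L_1Z}Z\le2\sqrt h\,Z\le Z.$$

By induction, $\|y_k-x\|\le2Z$ and this display hold for all $k\le\tau$. Convexity of the exponential gives $he^{2L_1Z}\le h+2\sqrt h\,Z/\rho_x$. Hence $\|\Delta_i-Z_\tau\|\le2hZ+Z^2/\rho_x$. Clipping changes $\Delta_i$ by at most $\|\Delta_i\|^2/(4c)\le Z^2/c$.

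**Case 2: $Y>\rho_x/4$.** Then $\|\mathrm{clip}_c\Delta_i-Z_\tau\|\le c+Z\le16cY^2/\rho_x^2+4Z^2/\rho_x$.

**Wrapping up.** In both cases,

$$\|\mathrm{clip}_c\Delta_i-Z_\tau\|\le2hZ+Z^2\Big(\frac1c+\frac4{\rho_x}\Big)+\frac{16cY^2}{\rho_x^2},\qquad \|\mathrm{clip}_c\Delta_i\|^2\le4Z^2+\frac{16c^2Y^2}{\rho_x^2}.\tag{A.3}$$

Use $Z^2\le2t^2g^2+2Y^2$. In the first bound, the terms containing $g$ total at most $tg(6h+2tg/c)\le tg/8$. Since $2/\rho_x\le1/c+c/\rho_x^2$, taking expectations gives

$$\|U_c(x)+t\nabla f(x)\|\le\frac{tg}8+Kt^2\Big[L(x)S+S^2\Big(\frac1c+\frac c{\rho_x^2}\Big)\Big].\tag{A.4}$$

Finally, we claim that

$$L(x)\le2L_0\,\bar g/\varepsilon,\qquad \rho_x^{-2}\le16\rho^{-2}\,\bar g/\varepsilon.\tag{A.5}$$

The first bound follows from $\varepsilon\le L_0/L_1$. For the second, view $\rho_x$ as a function of $g$. It is at least $\rho/4$ for $g\le\varepsilon$. Differentiation shows that $g\rho_x^2$ is nondecreasing while $\ln(1/h)\ge2$, which covers $g>\varepsilon$. Insert (A.5) into (A.3) and (A.4), and take $K_0$ large. ∎

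## B EXAMPLES SHOWING THAT THE BOUNDS ARE TIGHT

The hypotheses of Theorems II and III imply

$$tSL_1\le\kappa,\qquad \frac1{\eta L_0}=\tau e^\Lambda\le e^{2\Lambda}.\tag{B.1}$$

Let $s=\max(\sigma/\sqrt\tau,\zeta)\ge S/\sqrt2$. Each example uses only the source of variation, noise or heterogeneity, that attains this maximum.

### B.1 FIXED POINTS: PROOF OF THEOREM II

Example 1 gives gradient $\Omega(ts^2/c)$, which suffices for $c\le K\rho$. Examples 2 and 3 give $\Omega(ts^2c/\rho^2)$ for $c>K\rho$.

Examples 1 and 2 are one-dimensional and $L_0/8$-strongly convex, with $U_c$ continuous. For them, it is enough to find a point with $U_c>0$ whose gradient has the required order and lies in $(0,b(c)]$. To see this, consider the point where $f'=\varepsilon:=K_0b(c)$. By (B.1) and $c\ge KtS$, we have $t\varepsilon\le c/32$. Lemma 4 then gives $U_c<0$ there. A fixed point lies between the two points, and strong convexity bounds its value $f-f^\star$ by $4\varepsilon^2/L_0$.

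**Example 1** (the falling branch). Let $1/q=\lceil(16c/(ts))^2\rceil$. Start from the gradient $L_0y/2$ and perturb it in one of two ways:

- for noise, add $16c/\eta$ with probability $q/\tau$ at each step;
- for heterogeneity, add $16c/t$ on one of $n=1/q$ clients.

The assumptions hold, and $f'(y)=L_0y/2+16qc/t$. Take $x$ with $f'(x)=8qc/t\asymp ts^2/c$. With probability at least $1-q$, the run of a random client is unperturbed and moves right by at least $4qc$. Hence $U_c(x)\ge4qc(1-q)-qc>0$.

**Example 2** (the rising branch, noise). Let

$$w(y)=\frac{L_0y}8\quad(y\ge0),\qquad w(y)=-\frac{L_0}{L_1}\big(e^{L_1|y|/8}-1\big)\quad(y<0).$$

By (B.1) and $cL_1\le e^\Lambda$, there is $a=K\rho$ such that

$$y-\eta w(y)\ge4c\qquad\text{for all }y\le-a.\tag{B.2}$$

We may assume $c\ge24a$. Let $q=(ts/(2a))^2\le1/16$. The stochastic gradient is $w(y)$, plus a kick $2a/\eta$ with probability $q/\tau$. Its variance is at most $\sigma^2$, and $f'=w+2qa/t$. Since $qc/t\le b(c)\le\kappa L_0/L_1$, Lemma 2 applies.

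Take $x$ with $w(x)=qc/(16t)$. Then $0\le x\le a$ and $f'(x)\asymp ts^2c/\rho^2$. There are four kinds of run from $x$:

- With no kick, the displacement is at least $-tw(x)=-qc/16$.
- With probability at least $q/3$, there is exactly one kick, and it comes before the last step. The iterate lands at or below $-a$, jumps to at least $4c$ by (B.2), and ends above $2c$. The clipped update is $+c$.
- With probability at most $q$, the only kick is at the last step. The displacement is at least $-3a$.
- With probability at most $q^2$, there are several kicks. The clipped update is at least $-c$.

Thus $U_c(x)\ge qc\,(\frac13-\frac1{16}-\frac{3a}c-q)>0$.

**Example 3** (the rising branch, heterogeneity). Here each exceptional client sees a cliff in its own direction, where all other clients see a wall. For a large absolute constant $A$, put $a=4A\rho$ and

$$W(0)=0,\qquad W'(u)=\frac{L_0}{L_1}\big(e^{L_1\min(u,a)/A}-1\big).$$

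Then $\eta W'(a)\ge c$ by (B.1). We may assume $c\ge4a$.

On $\mathbb R^{N+1}$, let $H(x)=W(\|x\|)$ and $v_j=(e_0+e_j)/\sqrt2$ for $1\le j\le N$. Fix a smooth $\chi$ with values in $[0,1]$ that vanishes below $0.9$ and equals one near $1$. Set $\chi_j(x)=\chi(\langle v_j,x\rangle/\|x\|)$. At most one $\chi_j$ is nonzero at any $x\ne0$, because $\|v_j+v_k\|=\sqrt3<1.8$ for $j\ne k$.

We have $W(u)\le uW'(u)$, and both $W''(u)$ and $W'(u)/u$ are at most $(L_0+L_1W'(u))/A$. Therefore, with $K$ independent of $A$ and $N$,

$$\|\nabla(H\chi_j)\|\le KW',\qquad \|\nabla^2H\|+\|\nabla^2(H\chi_j)\|\le\frac KA(L_0+L_1W').\tag{B.3}$$

Let $z=2a/t$, $1/q=\lceil16z^2/\zeta^2\rceil$, $n=N/q$ and $\bar v=\frac1N\sum_jv_j$. Define

$$f_j=H(1-2\chi_j)-z\langle v_j,\cdot\rangle\quad(j\le N),\qquad f_j=H+\lambda\langle\bar v,\cdot\rangle\quad(j>N),$$

where $0\le\lambda\le4qc/t\le\kappa L_0/L_1$ will be chosen next.

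*The origin is a fixed point.* From the origin, client $j\le N$ moves along $v_j$ according to $u\mapsto u+\eta z+\eta W'(u)$. It reaches $a$ within $\tau-1$ steps, so its clipped update is $cv_j$.

The other clients move along $-\bar v$ by a distance between $t\lambda\|\bar v\|/2$ and $t\lambda\|\bar v\|$, since $W'(u)\le L_0u$ for $u\le1/L_1$. They are not clipped. By continuity, the updates cancel for some $\lambda$ with $(1-q)\lambda\in[qc/t,2qc/t]$. For this choice,

$$g:=\|\nabla f(0)\|=\big((1-q)\lambda-qz\big)\|\bar v\|\asymp\frac{qc}t\asymp\frac{t\zeta^2c}{\rho^2}.$$

*The assumptions hold for large $N$.* The squared dissimilarity is at most $8qz^2+KW'(a)^2/n\le\zeta^2$. Also $\|\nabla f\|\ge W'/2-g$, so $L(x)\ge(L_0+L_1W')/2$. By (B.3), Lemma 2 applies when $A$ is large. Finally, $f(x)\ge W(\|x\|)/2-g\|x\|\ge-Ag^2/L_0$, while $f(0)=0$. ∎

### B.2 INDISTINGUISHABLE PAIRS: PROOF OF THEOREM III

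Up to a constant, $b_\star$ is the largest of

$$\frac{\eta\sigma^2}{\rho},\qquad tL_0\zeta,\qquad \frac{t\zeta^2}{\rho},\qquad \frac{tL_0\sigma}{\sqrt\tau}.$$

Examples 4 to 7 treat these terms in order. In the noisy examples all clients are identical, and we specify the law of the next iterate $y^+$. The stochastic gradient is then $(y-y^+)/\eta$.

**Example 4** (outliers that erase themselves). Let $w$ be the odd function with

$$w'=\min\{(L_0+L_1|w|)/8,\ 1/\eta\}.$$

The second value is taken exactly when $|y|\ge a:=\frac8{L_1}\ln\frac8{\eta L_0}$, and $a\asymp\rho$ by (B.1). The map $T_0(y)=y-\eta w(y)$ is odd, nondecreasing and $1$-Lipschitz. On $[a,\infty)$ it equals a constant $o\in[0,a]$. Put $p_-=2a$, $p_+=3a$ and

$$T_\pm(y)=T_0(y)+\min\{(y-3a)_+,\ p_\pm-o\}.$$

Both maps are nondecreasing and $1$-Lipschitz. They take values in $[-a,3a]$, an interval on which they agree with $T_0$. Wherever they differ, both values lie in $[2a,3a]$, where $T_0$ is constant. Hence $T_+^k=T_-^k$ for all $k\ge2$. Also $T_\pm(6a)=p_\pm$.

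Let $q=(\eta\sigma/(7a))^2\le1/2$ and $\alpha=q/(2-q)$. In problem $\pm$, set

$$y^+=\begin{cases}T_\pm(y)&\text{with probability }1-q,\\ 6a&\text{with probability }\alpha,\\ p_\mp&\text{with probability }(1-q)\alpha.\end{cases}$$

The variance of $y^+$ is at most $q(7a)^2=\eta^2\sigma^2$.

*The updates agree.* Conditioning on the last reset shows that the law of $y_\tau$ is

$$(1-q)^\tau\delta_{T_\pm^\tau(x)}+\alpha\sum_{k=0}^{\tau-1}(1-q)^k\Big[\delta_{T_\pm^k(6a)}+(1-q)\delta_{T_\pm^k(p_\mp)}\Big].$$

Only two terms depend on the sign: $\alpha(1-q)\delta_{p_\mp}$ from $k=0$, and $\alpha(1-q)\delta_{p_\pm}$ from $k=1$. Their sum does not.

*The gradients differ.* Since $\eta f_\pm''=1-(1-q)T_\pm'\in[0,1]$, both objectives are convex. Put $\beta=qa/\eta\asymp\eta\sigma^2/\rho$, so that $\beta\le\kappa L_0/L_1$. For $y\le3a$,

$$f_\pm'(y)=(1-q)w(y)+\beta y/a-m_\pm,$$

where the constants satisfy $0\le m_\pm\le6\beta$ and $|m_+-m_-|\ge\beta/3$. For $y>3a$, convexity gives $f_\pm'(y)\ge w(a)/2-6\beta\ge\beta$. So $\max_\pm|f_\pm'|\ge\beta/6$ everywhere.

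*The assumptions hold.* For $y\le3a$, we have $L(y)\ge(L_0+L_1|w|)/2$ and $f_\pm''\le w'+\beta/a\le L(y)/2$. For $y>3a$, we have $L(y)\ge4/\eta$. So Lemma 2 applies. The minimizers lie in $[0,a]$, where $f_\pm''\ge L_0/16$. This gives $f_\pm(0)-f^\star_\pm\le K\beta^2/L_0$.

The next two examples are deterministic. They use a client whose speed varies while its displacement per round stays fixed.

**Lemma 5** (a root of a translation). *Let $a>0$, $z=a/t$, $\tau\ge2$ and $0<\delta\le\kappa$. There is a smooth $v:\mathbb R\to[0,2z]$ with*

$$v=(1+\delta)z\ \text{ on }[-a/8,a/8],\qquad |v-z|\le K\delta z,\qquad |v'|\le K\delta/t,$$

*such that $\tau$ iterations of $y\mapsto y+\eta v(y)$ give $y\mapsto y+a$.*

*Proof.* Fix a smooth $1$-periodic $\psi$ with $\psi(u)=u$ on $[-1/8,5/8]$. Let $\varphi(u)=u+\delta a\psi(u/a)$. Then $\varphi'\ge1/2$ and $\varphi(u+a)=\varphi(u)+a$. Define $v$ by

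$$y+\eta v(y)=\varphi(\varphi^{-1}(y)+a/\tau).$$

The $\tau$-th iterate of this map is $y+a$. Moreover, $v(\varphi(u))$ is $z$ times the average of $\varphi'$ over $[u,u+a/\tau]$. This gives the three stated properties. ∎

In Examples 5 and 6, client 1 has gradient $-v$ in problem $+$ and $-z$ in problem $-$. Its update is always $a$. The other clients are the same in both problems, so all updates agree.

**Example 5** (drift from heterogeneity). Let $n=2$, $a=t\zeta/2$ and $\delta=\kappa tL_0$. Choose $\kappa$ so that $|v'|\le L_0$ and $|v-z|\le L_0a/32$. Client 2 has gradient $z+\frac{L_0}2\mathrm{clip}_{a/8}(y)$. Both clients are $L_0$-smooth, and the dissimilarity is at most $2z=\zeta$.

On $[-a/8,a/8]$, the gradients $f_\pm'$ differ by $\delta z/2\asymp tL_0\zeta$. Outside this interval, both have the sign of $y$ and size at least $L_0a/64$. In particular, $f_\pm(0)-f_\pm^\star\le L_0a^2$.

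**Example 6** (a fast client). Let $a=64\rho$ and $n=\lceil9z^2/\zeta^2\rceil$. Take $\delta$ to be an absolute constant with $|v'|\le1/(4t)$. Clients $2,\dots,n$ have gradient

$$w(y)=\mathrm{sign}(y)\frac{L_0}{L_1}\big(e^{L_1\min(|y|,8\rho)/8}-1\big).$$

Since $|w|\le z$, the squared dissimilarity is at most $9z^2/n\le\zeta^2$. Put $\beta=z/n\asymp t\zeta^2/\rho$, so that $\beta\le\kappa L_0/L_1$. Then $|f_\pm'|\ge|w|/2-2\beta$, and hence $L(y)\ge(L_0+L_1|w|)/2$.

It follows that $w'\le L(y)/4$. The derivative $v'$ vanishes on $[-8\rho,8\rho]$, and $L(y)\ge1/(2t)$ outside this interval. So Lemma 2 applies.

On $[-8\rho,8\rho]$, the gradients $f_\pm'$ differ by $\delta\beta$, and $f_\pm''\ge L_0/16$. Outside, both have the sign of $y$ and size at least $\beta$. This gives the separation and the bound $f_\pm(0)-f_\pm^\star\le K\beta^2/L_0$.

**Example 7** (drift from noise). We build two chains on $\mathbb Z$ with the same $\tau$-step law, and then extend them to $\mathbb R$.

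*A rotation that cannot be seen.* Choose $\theta\in(0,1)$ such that $1-\theta+\theta e^{2\pi\mathrm i/3}$ has argument $\pi/\tau$. This number has modulus in $[1/2,1]$ and imaginary part $\sqrt3\theta/2$, so $1/\tau\le\theta\le4/\tau$. Put $p=\theta/(1+3\theta)$. Then $1/(4\tau)\le p\le\min(4/\tau,1/4)$.

Let $C$ be the cycle $-1\to0\to1\to-1$. The matrices $(1-4p)I+pC^{\pm1}$ have the same eigenvectors and conjugate eigenvalues. The $\tau$-th powers of these eigenvalues are real, so the two matrices have the same $\tau$-th power.

*The chains.* Let $\delta=tL_0/28$. Put $\Phi(0)=-\delta$ and $\Phi(j)=j$ for $j\neq0$. Define $Q_\pm$ as follows.

- From $|j|\le1$, stay with probability $1-4p$, follow $C^{\pm1}$ with probability $p$, and move to $\{-2,2\}$ with probability $3p$. Split the last probability so that $Q_\pm\Phi(j)=(1-2\delta p)\Phi(j)$. This is possible because the required first moment has size at most $5p<6p$.
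- From $|j|=2$, move to $-j$ with probability $\delta p$ and otherwise stay. The same identity for $\Phi$ holds.
- From $|j|\ge3$, move one step toward zero with probability $4\delta p$ and otherwise stay.

Started from $|j|\ge2$, the two chains coincide. Started from $|j|\le1$, their time-$\tau$ laws agree on $\{-1,0,1\}$. The masses at $\pm2$ are determined by the total mass and by the mean $(1-2\delta p)^\tau\Phi(j)$ of $\Phi$. Hence $Q_+^\tau=Q_-^\tau$.

The mean decrements $d_\pm(j)=j-\mathbb E[j^+]$, in units of $\delta p$, are:

| | $j\le-2$ | $-1$ | $0$ | $1$ | $j\ge2$ |
|---|---|---|---|---|---|
| $d_+$ | $-4$ | $-3$ | $4-2\delta$ | $2$ | $4$ |
| $d_-$ | $-4$ | $-2$ | $4-2\delta$ | $1$ | $4$ |

*Extension to $\mathbb R$.* Let $\mu_y$ be the law on $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$, and let $I_y$ be the point mass at $y$. Set

$$P_\pm(y,\cdot)=(1-4p)(I_y-\mu_y)+\mu_yQ_\pm.$$

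This is a probability law, because $Q_\pm$ stays put with probability at least $1-4p$. It agrees with $Q_\pm$ on the integers, and $(I_y-\mu_y)P_\pm=(1-4p)(I_y-\mu_y)$. Therefore

$$P_\pm^\tau(y,\cdot)=(1-4p)^\tau(I_y-\mu_y)+\mu_yQ_\pm^\tau,$$

which does not depend on the sign. The mean decrement of $P_\pm$ is the linear interpolation of $d_\pm$.

*Scaling.* A step of $P_\pm$ moves with probability at most $4p$, and by at most $5$. Scale space by $a=\eta\sigma\sqrt\tau/20$. Assumption 1 then holds, and $f_\pm'(y)=\frac a\eta d_\pm(y/a)$ satisfies $|f_\pm''|\le7\delta p/\eta\le L_0$.

On $[-1,-1/4]$, the interpolations differ by at least $\delta p/4$. Elsewhere, one of them has size at least $\delta p$. Hence

$$\max_\pm|f_\pm'|\ge\frac{a\delta p}{8\eta}\asymp\frac{tL_0\sigma}{\sqrt\tau}$$

everywhere. The minimizers lie in $[-a,0]$, so $f_\pm(0)-f_\pm^\star\le L_0a^2$. This completes the proof of Theorem III. ∎

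## C PROOF OF CONVERGENCE

*Proof of Theorem I.* Condition on a server point $x$ with $f(x)-f^\star\le F$. Lemma 1 gives $g=\|\nabla f(x)\|\le M$, so Lemma 4 applies by (3). Also $\gamma L(x)\le\kappa$ and $\gamma L_1\bar g\le\kappa$.

Write the server step as $m+Y$, where $m=\eta_gU_c(x)$ and $Y$ is centered. Lemma 4 gives

$$\langle\nabla f(x),m\rangle\le-\gamma g^2+\frac{\gamma\bar g^2}4,\qquad \|m\|\le2\gamma\bar g.$$

Independence of the clients, Lemma 4 and (3) give

$$V:=\|m\|^2+\mathbb E\|Y\|^2\le K\gamma^2\Big(\bar g^2+\frac{\nu^2\bar g}{n\varepsilon}\Big)\le K\Big(\gamma^2\bar g^2+\frac{\kappa\gamma\varepsilon\bar g}{L_0}\Big).$$

Thus $L_1^2V\le1$ for small $\kappa$. Using (A.5) for the second term, we also get $L(x)V\le K\kappa\gamma\bar g^2$.

Since $\eta_gc\le n/L_1$, the vector $L_1Y$ is a sum of independent centered vectors of norm at most $2$ and one Gaussian vector. Inequality (A.2) and Lemma 3 now give, for small $\kappa$,

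$$\mathbb Ef(x+m+Y)\le f(x)-\gamma g^2+\frac{\gamma\bar g^2}4+KL(x)V\le f(x)-\frac\gamma2g^2+\frac\gamma2\varepsilon^2.\tag{C.1}$$

Let $T$ be the first round with $f(x_T)-f^\star>F$. Summing (C.1) up to $T\wedge R$ gives

$$\mathbb E\big[f(x_{T\wedge R})-f^\star\big]+\frac\gamma2\,\mathbb E\sum_{r<T\wedge R}\|\nabla f(x_r)\|^2\le F_0+\frac{\gamma R\varepsilon^2}2.$$

Take $\mathcal E=\{T\ge R\}$. The first term on the left is at least $F\Pr(\mathcal E^c)$, which gives the probability bound. The second term gives the gradient bound. ∎
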